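# Behavioral-feedback SIR epidemic model with heterogeneous responses: optimality and price of filling the box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SIR model in which several groups of susceptible individuals react differently, each in a monotone way, to current and cumulative infections. Infected individuals are homogeneous, and a planner must keep their fraction below a threshold using a uniform lockdown with linear cost. For a single group, the filling-the-box strategy is known to be optimal. We prove that it is the unique optimal control for any number of groups if their elasticities with respect to prevalence differ by at most $4$, and that this constant is sharp. With no restriction on the elasticities, the strategy costs at most $1+\frac14\log R_0$ times the optimum, where $R_0>1$ is the basic reproduction number. This factor is sharp for every $R_0>1$, already with two groups.

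**Keywords:** Epidemic models, behavioral heterogeneity, state-constrained optimal control, consensus dynamics.

## I. Introduction

During an epidemic, people reduce their contacts on their own initiative, but they do so to different degrees and in response to different information. Some follow the number of active cases, and others the number of people infected so far. A planner who must protect hospital capacity needs to know whether policies designed for a uniform population remain efficient under such differences.

For the classical SIR model [1], Miclo, Spiro and Weibull [2] proved that the cheapest way to respect a threshold on the infected fraction is *filling the box*. This strategy does nothing until the threshold is reached, and then holds prevalence there until it falls by itself. Related problems are solved in [3], [4]. Behavioral feedback goes back at least to [5], and responses to current and cumulative cases are compared in [6].

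Alutto, Cianfanelli, Como, Fagnani and Parise [7] considered the transmission rate $b(x)/(1+ay)$. Here $x$ and $y$ are the susceptible and infected fractions, $b$ is non-decreasing, and $a$ is the sensitivity of susceptibles to prevalence. They found an invariant of motion and computed the cost of filling the box. In [8], the work closest to ours, they proved that this strategy is optimal whenever the reproduction number is smooth, increasing in $x$ and non-increasing in $y$. They also gave a numerical counterexample without monotonicity. These results concern planar systems in which everybody shares one response. Heterogeneous responses are studied in [9], [10], [11], with a focus on equilibrium behavior, epidemic size, stability and unimodality.

We ask what happens to filling the box when the sensitivity $a$ varies across the population. The planner then has a new option: by choosing the level of prevalence, it influences *who* becomes infected. For any number of susceptible groups with monotone responses (Assumption 1), we determine how much this option is worth.

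- It is worth nothing if no group reacts to the cumulative infections of the whole population, or if the prevalence elasticities differ by at most $4$ (Theorem 1). This covers the model of [7] with arbitrary individual sensitivities, and the theorem of [8] is the one-group case.
- The constant $4$ is sharp. With $X$ the total susceptible fraction, filling the box is optimal throughout the family of rates $\lambda_i b(X)/(1+a_iy)^p$ if and only if $p\le4$ (Theorem 2). It can therefore fail for a mixture of two groups, although it is optimal for each group alone.
- The worst-case ratio between the cost of filling the box and the optimal cost is exactly $1+\frac14\log R_0$ (Theorems 3 and 4).

The examples proving sharpness use steep responses and a small, highly exposed group.

Our starting point is the observation in [7] that optimality depends on bounding the derivative of the cost with respect to $y$. In place of the closed form used there, we represent this derivative through a consensus system on a star graph. This structure is related to the $\ell_1$-contraction of monotone flow networks [12].

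Section II presents the model and an invariant of motion. Section III bounds the sensitivity of this invariant. Section IV treats the control problem, Section V proves sharpness, and Section VI concludes.

## II. Heterogeneous behavioral-feedback SIR epidemic model

### A. Model definition

Let $x_i$ be the fraction of the population that is susceptible and belongs to group $i\in\{1,\dots,n\}$. Let $X=\sum_i x_i$, and let $y$ be the infected fraction. The state space is
$$\mathcal S=\{(x,y)\in\mathbb R^{n+1}_{\ge0}:X+y\le1\},$$
and $\mathcal S_+$ is its subset of states with positive entries. Given a recovery rate $\gamma>0$ and a measurable control $u:[0,\infty)\to[0,1]$, the dynamics are
$$\dot x_i=-(1-u)\beta_ix_iy,\qquad \dot y=(1-u)\sum_i\beta_ix_iy-\gamma y, \tag{1}$$
where $\beta_i=\beta_i(x_i,X,y)$. The following assumption holds throughout.

**Assumption 1.** Each $\beta_i:\mathbb R^3\to\mathbb R$ is $\mathcal C^1$ and, at every state in $\mathcal S$,
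$$\beta_i>0,\qquad \beta_i+x_i\partial_1\beta_i>0,\qquad \partial_2\beta_i\ge0,\qquad \partial_3\beta_i\le0 .$$

Only the values on $\mathcal S$ matter, so we may take the $\beta_i$ to have compact support. For $n=1$ and $\partial_2\beta_1=0$, these are the monotonicity conditions of [8]. Our main example is
$$\beta_i=\frac{\lambda_i\,b(X)}{(1+a_iy)^p},\qquad \lambda_i>0,\quad a_i\ge0,\quad p>0, \tag{2}$$
with $b$ positive, non-decreasing and $\mathcal C^1$. The model of [7] corresponds to $n=p=1$.

In (1), each variable has a bounded relative rate of change, and $\dot X+\dot y=-\gamma y$. Hence every initial state in $\mathcal S_+$ has a unique global solution, which stays in $\mathcal S_+$. Along it each $x_i$ is non-increasing, and
$$\gamma\int_0^\infty y\,dt\le1. \tag{3}$$

### B. Reproduction number

Define
$$R_i=\frac{x_i\beta_i}{\gamma},\qquad R=\sum_iR_i,\qquad \rho=1-\frac1R,$$
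and
$$r_i=\frac{\beta_i+x_i\partial_1\beta_i}{\gamma}>0,\qquad k_i=\frac{x_i\partial_2\beta_i}{\gamma}\ge0,\qquad c_i=-\frac{x_i\partial_3\beta_i}{\gamma}\ge0 .$$
Then
$$\frac{\partial R_j}{\partial x_i}=r_i\delta_{ij}+k_j,\qquad \frac{\partial R_j}{\partial y}=-c_j. \tag{4}$$
The *prevalence elasticity* of group $i$ and the *spread* of the elasticities are
$$e_i=-\frac{y\,\partial_3\beta_i}{\beta_i}=\frac{yc_i}{R_i},\qquad \omega=\max_ie_i-\min_ie_i .$$
For the family (2), $e_i=pa_iy/(1+a_iy)$, so that $\omega<p$.

**Remark 1.** Different sensitivities rule out a reduction of the control problem by conserved quantities. Take (2) with $p=1$ and distinct $a_i$, and let $\Psi$ be a $\mathcal C^1$ function conserved under all controls. The control $u\equiv1$ gives $\Psi_y=0$. The control $u\equiv0$ then gives $\sum_i\lambda_ix_i\Psi_{x_i}/(1+a_iy)=0$ on an interval of values of $y$. The functions $1/(1+a_iy)$ are linearly independent, so $\Psi$ is constant.

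### C. Invariant of motion

Fix a threshold $\bar y\in(0,1)$ and let $\mathcal D=\{(x,y)\in\mathcal S_+:y\le\bar y\}$. Put $\chi(\eta)=\min\{\max\{\eta,0\},\bar y\}$ and consider the *frozen system*
$$\frac{d\xi_i}{d\sigma}=-R_i(\xi,\chi(\eta)),\qquad \frac{d\eta}{d\sigma}=R(\xi,\chi(\eta))-1,\qquad (\xi,\eta)(0)=(x,y). \tag{5}$$
While $0<\eta\le\bar y$, this is the uncontrolled model in the time scale $d\sigma=\gamma y\,dt$. Above the threshold, people behave as if prevalence were $\bar y$.

The vector field of (5) is globally Lipschitz, and therefore so is the peak
$$\Phi(x,y)=\max_{0\le\sigma\le1}\eta(\sigma).$$
For initial states in $\mathcal D$, the $\xi_i$ stay positive and $(\xi,\chi(\eta))$ stays in $\mathcal S$. Along (5), all coefficients are evaluated at this point. We write
$$\tilde c_i=c_i\mathbf 1_{\{0<\eta<\bar y\}},\qquad C=\sum_i\tilde c_i,\qquad K=\sum_ik_i .$$

**Lemma 1.** For every $(x,y)\in\mathcal D$ there is $T\in[0,1)$ such that, along (5), $R>1$ for $0\le\sigma<T$ and $R<1$ for $\sigma>T$. In particular, $T$ is the unique maximizer of $\eta$.

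*Proof.* By (4), for almost every $\sigma$,
$$-\frac{dR}{d\sigma}=\sum_ir_iR_i+KR+C(R-1). \tag{6}$$
On $\mathcal S$, the $r_i$ are bounded away from zero and $C$ is bounded. The right-hand side is thus positive when $R$ is close to $1$. Hence $R$ takes the value $1$ at most once, and crosses it downwards. While $R\ge1$, the positive quantity $\sum_i\xi_i<1$ decreases at rate at least $1$. This gives $T<1$. ∎

It follows that $\Phi$ is constant along uncontrolled solutions as long as $R\ge1$ and $y\le\bar y$.

## III. Geometric considerations and sensitivity of the invariant

As in [7], we split $\mathcal D$ into
$$\mathcal D^-=\{(x,y)\in\mathcal D:\Phi\le\bar y\},\qquad \mathcal D^+=\{(x,y)\in\mathcal D:\Phi>\bar y\}.$$
The uncontrolled solution respects the threshold exactly when it starts in $\mathcal D^-$. By Lemma 1, $R>1$ on $\mathcal D^+$, and a state with $y=\bar y$ belongs to $\mathcal D^+$ if and only if $R>1$.

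Fix $(x,y)\in\mathcal D^+$, and let $\bar\sigma\in[0,T)$ be the time at which $\eta$ reaches $\bar y$. We follow the solution of (5) backwards from its peak. A prime denotes the derivative with respect to $s=T-\sigma\in[0,T]$. Consider the linear system
$$\pi_i'=r_i(\mu-\pi_i),\qquad \mu'=\sum_j(k_j+\tilde c_j)(\pi_j-\mu),\qquad m'=\sum_j\tilde c_j(\pi_j-\mu), \tag{7}$$
with $\pi_i=0$ and $\mu=m=1$ at $s=0$. The first two equations form a consensus system on a star with center $\mu$.

**Proposition 1.** For every $s\in[0,T]$,
$$\pi_i,\mu\in[0,1],\qquad m=\sum_jR_j(\mu-\pi_j). \tag{8}$$
Moreover, $\Phi$ is differentiable at $(x,y)$, with
$$\Phi_y=m,\qquad \Phi_y-\Phi_{x_i}=\mu-\pi_i, \tag{9}$$
where the right-hand sides are evaluated at $s=T$.

*Proof.* The matrix of the $(\pi,\mu)$ system has nonnegative off-diagonal entries and zero row sums. Its transition matrix is therefore stochastic, which gives $\pi_i,\mu\in[0,1]$.

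The vector field of (5) is Lipschitz. On an interval slightly larger than $[0,T]$, it is differentiable at $(\xi(\sigma),\eta(\sigma))$ for every $\sigma\ne\bar\sigma$. By Gronwall's inequality and dominated convergence, the solution is differentiable with respect to the initial state at $(x,y)$, uniformly on this interval. Its derivative solves the variational equation.

The maximizer $T$ is unique, so the maximizers for nearby initial states converge to $T$. The increment of $\Phi$ lies between the increments of $\eta$ at the old and at the new maximizer. Hence $\Phi$ is differentiable, and its gradient is that of $\eta(T)$ with $T$ held fixed.

Set $P_i=m-\mu+\pi_i$. By (7),
$$P_i'=\sum_j(r_i\delta_{ij}+k_j)(m-P_j),\qquad m'=-\sum_j\tilde c_j(m-P_j),$$
and $(P,m)=(0,1)$ at $s=0$. By (4), this is the adjoint of the variational equation, which proves (9).

Finally, the velocity of (5) solves the variational equation, so its scalar product with $(P,m)$ is constant. This product is
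$$-\sum_jP_jR_j+m(R-1)=\sum_jR_j(\mu-\pi_j)-m .$$
It vanishes at $s=0$, where $R=1$. ∎

Note that $m=1$ as long as $\eta\ge\bar y$, that is, for $s\le\bar s:=T-\bar\sigma$. For $s>\bar s$,
$$(\eta m)'=-(R-1)m+\sum_je_jR_j(\pi_j-\mu). \tag{10}$$
The next result will yield exact optimality.

**Proposition 2.** Suppose that one of the following conditions holds:

- (a) $\partial_2\beta_i\equiv0$ on $\mathcal S$ for every $i$;
- (b) $\rho\,\omega\le4$ on $\mathcal D^+$.

Then $y\Phi_y\le\bar y$ on $\mathcal D^+$, with equality if and only if $y=\bar y$.

*Proof.* If $y=\bar y$, then $\Phi_y=1$. Let $y<\bar y$. Under (a), equations (7) give $m=\mu\le1$, and the claim follows.

Assume (b), and consider a point $s>\bar s$ at which $m>1$. Let $e_*=\min_je_j\ge0$. Using (8) and $\pi_j-\mu\le(1-\mu)\pi_j$, we obtain the Grüss-type estimate
$$\begin{aligned}
\sum_je_jR_j(\pi_j-\mu)&=-e_*m+\sum_j(e_j-e_*)R_j(\pi_j-\mu)\\
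&\le\omega(1-\mu)\sum_jR_j\pi_j=\omega(1-\mu)(\mu R-m)\\
&\le\omega(1-\mu)(\mu R-1)\le\omega\frac{(R-1)^2}{4R}\le R-1 .
\end{aligned}$$
The last step uses (b) at $(\xi,\eta)\in\mathcal D^+$. By (10), $(\eta m)'<0$ at every such point.

If $m\le1$ at $s=T$, the claim is immediate. Otherwise, let $s_1\in[\bar s,T)$ be the last point at which $m=1$. Then $\eta m$ is at most $\bar y$ at $s_1$ and strictly decreases on $[s_1,T]$. Hence $y\Phi_y<\bar y$. ∎

The second bound requires only Assumption 1.

**Proposition 3.** On $\mathcal D^+$,
$$\Phi_y\le1+\tfrac14\log R .$$

*Proof.* Let $\nu=m-\mu$ and $A=(1-\mu)(R-1)$. Both vanish at $s=0$. From (6)–(8), almost everywhere,
$$-(1-\mu)K\le\nu'\le\mu K,\qquad m'\le(1-\mu)C,\qquad R'\ge KR+C(R-1).$$
Therefore
$$A'=(R-1)(\nu'-m')+(1-\mu)R'\ \ge\ (R-1)\nu'+(1-\mu)KR\ \ge\ 0. \tag{11}$$
Define $w\ge1$ by $A=(w-1)^2/(4w)$. The right-hand side is increasing in $w\ge1$.

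Consider a point $s>0$ at which $\nu'>0$. There $\mu>0$ and $K\ge\nu'/\mu$. With $v=R/\mu>1$, inequality (11) gives
$$A'\ge(v-1)\nu'>0. \tag{12}$$
At the same point,
$$A=\frac{(v-R)(R-1)}{v}\le\frac{(v-1)^2}{4v},$$
so that $w\le v$.

Since $A$ is non-decreasing, its zero set is an interval $[0,s_0]$. On this interval $\nu'\le0$ almost everywhere, by (12). For almost every $s>s_0$, we have $w>1$ and, by (11), (12) and $w\le v$,
$$\nu'\le\frac{A'}{w-1}=\frac14\Big(\frac1w+\frac1{w^2}\Big)w'.$$
Integrating gives $\nu\le\frac14(\log w+1-1/w)$ on $[0,T]$. For $s>0$ we have $m=1-A/(R-1)+\nu$, and so
$$m\le1+\frac14\Big[\log w+1-\frac1w-\frac{(w-1)^2}{w(R-1)}\Big].$$
The derivative of the bracket with respect to $w$ is
$$\frac{w+1}{w^2}\Big(1-\frac{w-1}{R-1}\Big).$$
The bracket is thus largest at $w=R$, where it equals $\log R$. Taking $s=T$ concludes the proof. ∎

## IV. Optimal control problem

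Given $(x^0,y^0)\in\mathcal D$, a control is *feasible* if the solution of (1) satisfies $y(t)\le\bar y$ for all $t\ge0$. As in [2], [7], [8], we consider
$$J(u)=\int_0^\infty u(t)\,dt,\qquad V^*=\inf\{J(u):u\text{ feasible}\}.$$
The filling-the-box control $u^*$ is generated by the feedback that equals $0$ when $y<\bar y$ and $\max\{\rho(x,\bar y),0\}$ when $y=\bar y$. Its cost is proportional to the excess of the frozen peak over the threshold.

**Proposition 4.** The control $u^*$ is feasible, and
$$J(u^*)=\frac{\max\{\Phi(x^0,y^0)-\bar y,\,0\}}{\gamma\bar y}. \tag{13}$$

*Proof.* On $\mathcal D^-$ we have $u^*\equiv0$. On $\mathcal D^+$, reparametrize (5) by $dt=d\sigma/(\gamma\eta)$ on $[0,\bar\sigma]$ and by $dt=R\,d\sigma/(\gamma\bar y)$ on $[\bar\sigma,T]$. Then $(\xi,\chi(\eta))$ solves (1), with $u=0$ on the first interval and $u=\rho$ on the second. It ends at a state with $y=\bar y$ and $R=1$, which lies in $\mathcal D^-$. Hence
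$$J(u^*)=\frac1{\gamma\bar y}\int_{\bar\sigma}^T(R-1)\,d\sigma=\frac{\eta(T)-\bar y}{\gamma\bar y}.\qquad∎$$

**Remark 2.** For $n=1$, (7) and (8) give $m'=-\tilde c_1m/R$. For the rate $b(x)/(1+ay)$, this integrates to
$$\Phi_y=\exp\Big(-\int_{\xi(\bar\sigma)}^x\frac{\gamma a}{\zeta b(\zeta)}\,d\zeta\Big).$$
Together with (13), this is the sensitivity formula of [7, Proposition 5].

The following identity compares $u^*$ with an arbitrary control.

**Lemma 2.** Let $(x^0,y^0)\in\mathcal D^+$, and let $u$ be feasible with $J(u)<\infty$. Then the solution first reaches $\mathcal D^-$ at a finite time $t_e$, and along this solution
$$J(u^*)=\int_0^{t_e}\frac{y\,\Phi_y}{\bar y}\,u\,dt. \tag{14}$$

*Proof.* In $\mathcal D^+$ we have $R>1$, so $\dot y\ge-\gamma uy$. A solution staying there forever would satisfy $y\ge y^0e^{-\gamma J(u)}$, contradicting (3). Hence $t_e<\infty$, and $\Phi=\bar y$ at $t_e$ by continuity.

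The function $\Phi$ is absolutely continuous along the solution. By (8) and (9), for almost every $t<t_e$,
$$\dot\Phi=\gamma y\Big[(1-u)\sum_jR_j(\Phi_y-\Phi_{x_j})-\Phi_y\Big]=-\gamma y\Phi_y\,u .$$
Integrating and using (13) gives (14). ∎

**Theorem 1.** Let Assumption 1 hold, together with condition (a) or (b) of Proposition 2. Then, for every initial state in $\mathcal D$, filling the box is the unique optimal control up to null sets. In particular, this holds whenever $\omega\le4$ on $\mathcal D$.

*Proof.* The claim is clear on $\mathcal D^-$. On $\mathcal D^+$, Lemma 2 gives, for every feasible $u$ of finite cost,
$$J(u)-J(u^*)=\int_0^{t_e}\Big(1-\frac{y\Phi_y}{\bar y}\Big)u\,dt+\int_{t_e}^\infty u\,dt .$$
This is nonnegative by Proposition 2.

If it vanishes, then $u=0$ almost everywhere after $t_e$, and almost everywhere on $\{y<\bar y\}$. Since $R>1$ before $t_e$, the solution rises without control to $\bar y$ and cannot leave that level before $t_e$. This forces $u=\rho$ almost everywhere until $R=1$. Hence $u=u^*$. ∎

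When neither condition holds, the loss is still bounded. Let $R_0=R(x^0,0)$ be the basic reproduction number of the initial susceptible population. If $R_0\le1$, no control is needed.

**Theorem 3** below is the corresponding upper bound. We state it together with the exact optimality criterion for the family (2), whose converse part is proved in Section V.

**Theorem 2.** Let $p>0$. Filling the box is optimal for all models of the form (2) with exponent $p$, all thresholds and all initial states in $\mathcal D$ if and only if $p\le4$. For every $p>4$ it fails in an example with two groups.

*Proof.* Since $\omega<p$, sufficiency follows from Theorem 1. The counterexample is Proposition 5. ∎

**Theorem 3.** Let Assumption 1 hold. For every number of groups, every threshold and every initial state in $\mathcal D$ with $R_0>1$,
$$J(u^*)\le\Big(1+\frac14\log R_0\Big)V^* .$$

*Proof.* On $\mathcal D^-$ both costs vanish. Along any controlled solution, (4) and $x(t)\le x^0$ give
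$$R(x(t),y(t))\le R(x(t),0)\le R_0 .$$
For a feasible control, Proposition 3 then gives $y\Phi_y/\bar y\le1+\frac14\log R_0$ before $t_e$. The claim follows from (14). ∎

For instance, when $R_0=3$, filling the box exceeds the optimal cost by less than 28%.

## V. Sharpness of the bounds

Both constructions use a small, highly exposed group that reacts to prevalence, and a large group that reacts to cumulative infections. The idea is that the small group will be almost entirely infected in any case. A brief lockdown lowers prevalence and keeps this group active for longer, so its infections occur earlier. The large group then takes precautions sooner.

Let $\delta,L>0$ and $\ell\ge0$. Let $G_1,G_2:\mathbb R^2\to(0,\infty)$ be bounded, $\mathcal C^1$ and non-increasing in each argument, with $(G_1,G_2)=(\delta,1)$ on $[L,\infty)\times[\ell,\infty)$. For small $\varepsilon>0$, set
$$x^0=(\varepsilon,\tfrac12),\qquad y^0=\tfrac14,\qquad \bar y=y^0+\ell\varepsilon^2,\qquad \beta_i=\frac{\gamma}{x_i^0}\,G_i\Big(\frac{X^0-X}{\varepsilon^2},\frac{y-y^0}{\varepsilon^2}\Big), \tag{15}$$
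where $X^0=\varepsilon+\frac12$. These rates satisfy Assumption 1.

**Lemma 3.** For small $\varepsilon$, we have $(x^0,y^0)\in\mathcal D^+$ and $T>\varepsilon^2$. As $\varepsilon\to0$, $\Phi(x^0,y^0)\to y^0$ and, uniformly for $\sigma\in[0,\varepsilon^2]$,
$$\xi_i/x_i^0\to1,\qquad \pi_1\to1,\qquad \pi_2\to0 .$$

*Proof.* See the Appendix. ∎

### A. The critical exponent

**Proposition 5.** For every $p>4$ there are a model of the form (2) with $n=2$, a threshold and an initial state in $\mathcal D$ such that $V^*<J(u^*)$. In particular, the constant $4$ in Theorem 1 cannot be increased.

*Proof.* Let $\bar y=\frac14$ and $a_2=0$. Choose $a_1>0$ and $\hat R>1$ so large that $\hat e=pa_1\bar y/(1+a_1\bar y)$ satisfies
$$\hat e\,(1-1/\hat R)>4 .$$
Let $G$ be a non-increasing $\mathcal C^1$ function equal to $(\hat R+1)/2$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\delta=(\hat R-1)/(\hat R+1)$, put
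$$b(X)=G\Big(\frac{X^0-X}{\varepsilon^2}\Big),\qquad \lambda_1=\frac{\gamma\delta(1+a_1\bar y)^p}{\varepsilon},\qquad \lambda_2=2\gamma .$$
At $y=\bar y$, these rates coincide with (15) for $L=1$, $\ell=0$ and $(G_1,G_2)=(\delta G,G)$, regarded as functions of the first argument only. Starting from $(x^0,\bar y)$, systems (5) and (7) on $[0,T]$ involve only the rates at $y=\bar y$. Hence Lemma 3 applies.

At $\sigma=0$ we have $R=\hat R$, $R_1=(\hat R-1)/2$ and $m=1$. By (8) and Lemma 3,
$$\mu=\frac{1+R_1\pi_1+R_2\pi_2}{\hat R}\longrightarrow\frac{\hat R+1}{2\hat R}.$$
At this point $e_1=\hat e$ and $e_2=0$, so the right-hand side of (10) tends to
$$-(\hat R-1)+\hat e\,\frac{(\hat R-1)^2}{4\hat R}>0 .$$
Fix $\varepsilon$ so that it is positive, and follow the uncontrolled orbit backwards from $(x^0,\bar y)$ for a short time. By (10), we reach a state $(x,y)\in\mathcal D^+$ with $y\Phi_y>\bar y$.

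Take this as the initial state. Apply $u=1$ for a time $\tau$, and fill the box afterwards. This control is feasible. By (13), for small $\tau>0$ it costs
$$\tau+\frac{\Phi(x,ye^{-\gamma\tau})-\bar y}{\gamma\bar y}=J(u^*)+\Big(1-\frac{y\Phi_y}{\bar y}\Big)\tau+o(\tau)<J(u^*).\qquad∎$$

### B. The worst-case cost ratio

**Theorem 4.** Fix $R_0>1$. Consider all two-group models satisfying Assumption 1, all thresholds, and all initial states in $\mathcal D^+$ with $R(x^0,0)=R_0$. Over this class,
$$\sup\frac{J(u^*)}{V^*}=1+\frac14\log R_0 .$$

*Proof.* Theorem 3 gives $V^*>0$ and the upper bound. For the lower bound, we design responses that nearly attain equality in Proposition 3.

*Step 1: the responses.* For $w\ge1$, let
$$\alpha_1(w)=\frac{w-1-\log w}{4},\qquad \alpha_2(w)=\frac{w+3+\log w}{4}.$$
Both functions are increasing, and their sum is $(w+1)/2$. Fix $w_0\in(1,R_0)$ and put $\delta=\alpha_1(w_0)>0$. In the $(Q_1,Q_2)$ plane, write $q=Q_1+Q_2$ and consider the path from $(\delta,1)$ formed by three arcs:

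1. $Q_1=\delta$, while $Q_2$ increases from $1$ to $\alpha_2(w_0)$;
2. $Q=(\alpha_1(w),\alpha_2(w))$, while $w$ increases from $w_0$ to $R_0$;
3. $Q_2=\alpha_2(R_0)$, while $Q_1$ increases until $q=R_0$.

Let $Q(\theta)$, $\theta\in[0,1]$, be a $\mathcal C^1$ parametrization of the *reversed* path, with zero velocity at the endpoints and corners. Thus $q(0)=R_0$, $Q(1)=(\delta,1)$ and $q\ge1+\delta$. Set
$$Z(\theta)=\int_0^\theta q,\qquad Y(\theta)=\int_0^\theta(q-1),\qquad L=Z(1),\qquad \ell=Y(1).$$
Define
$$G_1(z,v)=Q_1(Y^{-1}(v)),\qquad G_2(z,v)=Q_2(Z^{-1}(z)),$$
extended by constants outside $v\in[0,\ell]$ and $z\in[0,L]$, respectively. These functions are admissible in (15), and they give $R(x^0,0)=R_0$.

*Step 2: the limit $\varepsilon\to0$.* Introduce the variables
$$\theta=\frac{\sigma}{\varepsilon^2},\qquad z=\frac{X^0-\xi_1-\xi_2}{\varepsilon^2},\qquad v=\frac{\eta-y^0}{\varepsilon^2}.$$
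By (5) and Lemma 3, uniformly for $\theta\in[0,1]$,
$$\frac{dz}{d\theta}=G_1+G_2+o(1),\qquad \frac{dv}{d\theta}=\frac{dz}{d\theta}-1 .$$
Gronwall's inequality gives $(z,v)\to(Z,Y)$ uniformly. Consequently, again uniformly,
$$R_i\to Q_i,\qquad \varepsilon^2\tilde c_1\to-\frac{1}{q-1}\frac{dQ_1}{d\theta},\qquad \tilde c_2=0 .$$

By (8), $m$ is bounded, and Lemma 3 gives $\pi_1-\mu=(Q_2-m)/q+o(1)$. Moreover, $m=1$ when $v$ reaches $\ell$, which happens at $\theta=1+o(1)$, and $dm/d\theta$ is bounded uniformly in $\varepsilon$. By (7) and Gronwall's inequality, $m$ converges uniformly to the solution $M$ of
$$dM=\frac{Q_2-M}{q(q-1)}\,dQ_1,\qquad M=1\ \text{ at }Q=(\delta,1). \tag{16}$$
Hence $\Phi_y(x^0,y^0)$ converges to the value of $M$ at the end of arc 3.

*Step 3: integration of (16).* On arc 1, $M=1$. On arc 2, the function
$$M_*(w)=1+\frac14\Big(\log w+\frac1w-1\Big)$$
solves the differential equation in (16). Indeed,
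$$Q_2-M_*=\frac{w^2-1}{4w},\qquad q(q-1)=\frac{w^2-1}{4},\qquad dM_*=\frac{dQ_1}{w}.$$
Continue this solution along arc 3. There $(Q_2-M_*)(1-1/q)$ is constant, and its initial value is $(R_0-1)^2/(4R_0)$. At $q=R_0$ we obtain
$$M_*=\alpha_2(R_0)-\frac{R_0-1}{4}=1+\frac14\log R_0 .$$
Since $Q_1$ increases along arcs 2 and 3, the difference $|M-M_*|$ does not increase along them. It is therefore at most $M_*(w_0)-1$, which tends to $0$ as $w_0\to1$.

*Step 4: the threshold.* Let $\kappa\in(0,1)$. By Steps 2 and 3, and since $\Phi(x^0,y^0)\to y^0$, we can fix $w_0$ and then $\varepsilon$ so that
$$\frac{y^0\,\Phi_y(x^0,y^0)}{\Phi(x^0,y^0)}>1+\frac14\log R_0-\kappa .$$
The rates do not depend on $y$ above $y^0+\ell\varepsilon^2$, so raising the threshold leaves $\Phi$ unchanged. For small $\tau>0$, take the new threshold
$$\bar y_\tau=\Phi(x^0,y^0e^{-\gamma\tau})\in\big(y^0+\ell\varepsilon^2,\ \Phi(x^0,y^0)\big).$$
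A full lockdown of length $\tau$, followed by no control, is feasible for $\bar y_\tau$. Thus $V^*\le\tau$, and (13) gives
$$\frac{J(u^*)}{V^*}\ge\frac{\Phi(x^0,y^0)-\bar y_\tau}{\gamma\bar y_\tau\,\tau}\ \longrightarrow\ \frac{y^0\,\Phi_y(x^0,y^0)}{\Phi(x^0,y^0)}\qquad\text{as }\tau\to0 .$$
Since $\kappa$ is arbitrary, the proof is complete. ∎

## VI. Conclusion

Monotone behavioral feedback guarantees the optimality of filling the box in a uniform population, but not in a heterogeneous one. For monotone responses, the guarantee survives when the prevalence elasticities differ by at most $4$, and in all cases the strategy is within a factor $1+\frac14\log R_0$ of the optimum. Neither bound can be improved.

We have not determined the optimal control when filling the box fails. It also remains open whether similar bounds hold when the groups differ in infectiousness or recovery rate, or when restrictions can be targeted.

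## Appendix: Proof of Lemma 3

For the rates (15), we have
$$r_1=G_1/\varepsilon,\qquad r_2=2G_2,\qquad \frac{d\xi_i}{d\sigma}=-r_i\xi_i .$$
Let $\sigma_1=N\varepsilon^2$, where $N=1+2(L+\ell)/\delta$. On $[0,\sigma_1]$, we get $\xi_i/x_i^0=1+O(\varepsilon)$. By monotonicity, $G_1\ge\delta$ and $G_2\ge1$. Hence $R\ge1+\delta/2$ on this interval for small $\varepsilon$. It follows that
$$T>\sigma_1>\varepsilon^2,\qquad \eta(\sigma_1)>\bar y,\qquad X^0-\xi_1(\sigma_1)-\xi_2(\sigma_1)>L\varepsilon^2 .$$
In particular, $(x^0,y^0)\in\mathcal D^+$.

On $[\sigma_1,T]$ we therefore have $r_1=\delta/\varepsilon$, $r_2=2$ and $k_i=\tilde c_i=0$. With $d=T-\sigma_1$, the condition $R=1$ at $\sigma=T$ reads
$$1=(\delta+O(\varepsilon))\,e^{-\delta d/\varepsilon}+(1+O(\varepsilon))\,e^{-2d}.$$
If $d$ stayed bounded away from zero along a sequence $\varepsilon\to0$, the right-hand side would eventually be smaller than $1$. Thus $d\to0$, and the same identity gives $e^{-\delta d/\varepsilon}\to0$. Since $T\to0$ and $R$ is bounded uniformly in $\varepsilon$ along the solution, $\Phi(x^0,y^0)\to y^0$.

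On $[\sigma_1,T]$, equations (7) give $\mu=1$. At $\sigma=\sigma_1$ they give
$$\pi_1=1-e^{-\delta d/\varepsilon}\to1,\qquad \pi_2=1-e^{-2d}\to0 .$$
Finally, $|\pi_i'|\le r_i=O(1/\varepsilon)$ by (8). Each $\pi_i$ therefore varies by $O(\varepsilon)$ on $[0,\sigma_1]$, which proves the uniform limits. ∎
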